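# Nonconvex–PL Minimax Optimization Is Equivalent to Minimization: A Unified Reduction through Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods for nonconvex Polyak–Łojasiewicz (PL) minimax problems are usually adapted from minimization methods, for one oracle and one network model at a time. We prove that the two problems are equivalent. Consider any model of sampling and communication with memoryless operations and additive costs, and arbitrary seminorm bounds on noise, heterogeneity and sample smoothness. In such a model, solving minimax problems of condition number $\kappa$ to accuracy $\varepsilon$ costs the same as solving nonconvex minimization problems to accuracy $\varepsilon/\sqrt\kappa$. This holds for arbitrary randomized protocols in high dimension, up to logarithmic factors and the cost of one broadcast per iteration. Both complexities are given by a single formula, a maximum over length scales of the cost of estimating a mean vector. The formula yields matching upper and lower bounds on online and offline samples, communication rounds, transmitted bits and locally private samples.

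## I. Introduction

Adversarial and robust learning tasks are often minimax problems whose data are spread over $K$ agents. We write such a problem as

$$\min_x\max_y\ J(x,y)=\mathbb E_\omega\,Q(x,y;\omega),\tag{1}$$

where the label $\omega$ names an agent and one of its samples. The cost $J$ is $L$-smooth, may be nonconvex in $x$, and satisfies the PL condition in $y$ with constant $\nu$. Its condition number is $\kappa=L/\nu\ge1$.

Cai, Alghunaim and Sayed [1] proposed the framework DAMA for this problem. It pairs a family of gradient estimators with a family of network recursions, both of which originate in minimization. They ask whether advantages known in minimization carry over to minimax problems, and they answer for the members of their families. Quantized messages, heavy tails or privacy constraints would each need a new analysis. This suggests a first question.

***Q1: Is there one gradient estimator that is optimal in every model of sampling and communication?***

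We show that there is, up to logarithms and broadcasts. It uses the model only through a routine that estimates the mean of a family of vectors. Proving optimality without knowing the model requires a converse.

***Q2: Does every protocol for (1) contain an equally efficient mean estimator?***

It does. We hide many independent estimation problems in one PL game, and any successful protocol must solve them one after another. Together, the two answers settle the main question.

***Q3: How much harder is (1) than nonconvex minimization?***

The difference is a factor $\sqrt\kappa$ in the accuracy, whatever resource is counted.

### A. Related works

The decentralized methods in [1]–[3] have online sample complexity of order $\kappa^3\varepsilon^{-3}$. Smoothed descent–ascent [4], [5] improves the dependence on $\kappa$ at a single node; see also [6] for variance reduction under weaker dual conditions. Our outer recursion is a variant of smoothed descent–ascent and uses its potential function. Nested and tree-based gradient estimators appear in [7], [8].

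Lower bounds have been proved one model at a time. For minimization they rest on randomly rotated chains [9]–[11], and [12] attaches a statistical cost to each link of a finite-sum chain. For PL minimization see [14]. Building on [13], Pan and Li [15] proved that deterministic methods need $\Omega(\kappa\varepsilon^{-2})$ exact gradients for (1). From [15] we borrow the idea of placing a dual chain on each link of a primal chain and switching it on by a perspective transformation. Stochastic lower bounds under strong concavity, including the order $\kappa^{3/2}\varepsilon^{-3}$, appear in [16], [17]. The quadratic coupling in Lemma 4 is a known device; see, e.g., [18].

Mean estimation has been used to solve convex problems [19] and to prove lower bounds for them [20]. Planting one real input among simulated ones is the direct-sum method of communication complexity; see [21]. We know of no earlier model-independent characterization of either nonconvex problem, and of no earlier equivalence between their complexities.

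### B. Main contributions

- Theorem 1 determines the complexity of both problems in every model. Let $\Delta$ be the initial gap, $\eta=\varepsilon/\sqrt\kappa$ and $T=L\Delta/\eta^2$. Up to logarithms and $T$ broadcasts, both complexities equal
$$\mathsf M_0+\sup_{1\le r\le T}\frac Tr\,\mathsf M(r).$$
Here $\mathsf M_0$ and $\mathsf M(r)$ are costs of mean estimation. They correspond to the initial gradient and to a gradient difference across distance $r\eta/L$.
- Theorem 2 converts any protocol for either problem into a protocol for the other. Every upper or lower bound for minimization therefore has a minimax counterpart, and conversely.
- Table I evaluates the formula in five models. To our knowledge, the lower bounds in the last two rows are new even for minimization.

**Table I.** Optimal cost of (1), up to logarithms, for small $\varepsilon$ and large dimension $d$. Here $T=\kappa L\Delta/\varepsilon^2$. The models are specified in Appendix E.

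| Resource | Optimal cost |
|---|---|
| Online samples per agent, moments of order $p\in(1,2]$ | $\frac TK\,(\sqrt\kappa\,\sigma/\varepsilon)^{1/(p-1)}$ |
| Offline samples per agent, $N\ge K$ local samples | $T\sqrt{N/K}$ |
| Rounds on a ring or path | $TK$ |
| Total bits on a shared channel | $Td\sqrt K$ |
| Locally $\alpha$-private samples, $\alpha\le1$ | $T\,\frac d{\alpha^2}\,\sqrt\kappa\,\sigma/\varepsilon$ |

**Notation.** We write $z=(x,y)$, $P(x)=\max_yJ(x,y)$ and $P^\star=\inf P$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Algorithm development

### A. A common description of computing models

Labels range over a finite set $\Omega$ with a known distribution. Our theorems do not depend on $|\Omega|$, and streaming data correspond to a very large $\Omega$. A *field* is a map $v:\Omega\to\mathbb R^d$, and its mean is $\bar v$.

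A *model* is a catalogue of operations, each with a nonnegative cost. A *protocol* executes a bounded number of operations in sequence and chooses each from information common to all agents. Its cost is the worst-case sum of their costs. Local computation and a shared random seed are free. We require three properties.

1. The catalogue does not depend on time or history, and each operation uses fresh randomness.
2. Data enter only through *accesses*. An agent submits finitely many points, fixed before the operation begins, and a label $\omega$ is chosen or drawn as the operation prescribes. The *record* consists of $\omega$ and the values and gradients of $Q(\cdot;\omega)$ at those points. In an estimation problem the record is $(\omega,v(\omega))$. The agent receives the record through an admissible channel, and admissible channels are closed under preprocessing of the record.
3. A *broadcast* costs at most $b(d)$. If some agents hold vectors in the unit ball of $\mathbb R^d$, it gives all agents the same $1/100$-approximation of the vector of the first such agent. If no agent holds one, it gives them zero.

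The channel is usually the identity, but it may quantize or privatize. Messages may travel over any graph, directed or randomly redrawn. The cost may be any weighted sum of samples, rounds and bits.

Conditions on the data are expressed by *gauges*. A gauge $\mathcal N$ is a seminorm on the fields of each dimension that vanishes on constant fields and satisfies $\mathcal N(Av)\le\|A\|\mathcal N(v)$ for every matrix $A$. Examples are centered moments, pointwise deviations, and their weighted maxima over agents. We fix three gauges $\mathcal N_0,\mathcal N_1,\mathcal N_2$ such that $\mathcal N_1+\mathcal N_2$ vanishes only on constants. They will measure initial heterogeneity, noise and sample smoothness.

### B. Multiscale gradient estimator

The *unit estimation problem at scale $r$* concerns fields $v:\Omega\to\mathbb R^d$ with

$$\|\bar v\|\le1,\qquad \mathcal N_1(v)\le1/\eta,\qquad \mathcal N_2(v)\le r/L.\tag{2}$$

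With probability at least $2/3$, some agent must end up holding an estimate, and the estimate of the first such agent must be within $1/7$ of $\bar v$. Let $\mathsf M(r)$ be the infimal cost. Define $\mathsf M_0$ in the same way, with the last condition in (2) replaced by $\mathcal N_0(v)\le1/\eta$. With $T=L\Delta/\eta^2$, set

$$\mathsf F(\eta,d)=\mathsf M_0+\sup_{1\le r\le T}\frac Tr\,\mathsf M(r).\tag{3}$$

**Lemma 1 (Refinement).** *Suppose $\|\bar u\|\le B$, $\mathcal N_1(u)\le a/\eta$ and $\mathcal N_2(u)\le ar/L$. Let $H=1+\max\{0,\log_2(B/a)\}$. With probability $1-\pi$, all agents obtain a common estimate of $\bar u$ with error at most $a$, using $O(H\log(2H/\pi))$ unit estimations and broadcasts. The same holds for the problem defining $\mathsf M_0$.*

Consider a path $z_0=0,z_1,\dots$ known to all agents. Let $\hat g_0$ estimate the mean of $\nabla Q(0;\cdot)$. For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and set

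$$\hat g_t=\hat g_{t-2^j}+\text{estimated mean of }\big[\nabla Q(z_t;\cdot)-\nabla Q(z_{t-2^j};\cdot)\big].\tag{4}$$

Each mean is estimated by Lemma 1. Differences across long distances are expensive to estimate, but they are needed rarely.

### C. The minimax recursion

**Algorithm 1.** Fix $\delta>0$ and start from $x=w=0$, $y=0$. At each iteration, compute $(\hat g_x,\hat g_y)$ at $(x,y)$ by (4) and put $p=\hat g_x+2L(x-w)$. Then apply the first rule whose condition holds.

1. If $\|p\|>4\delta$, set $x\leftarrow x-(\delta/L)\,p/\|p\|$.
2. If $\|\hat g_y\|>20\delta$, set $y\leftarrow y+(\delta/L)\,\hat g_y/\|\hat g_y\|$.
3. If $L\|x-w\|>60\sqrt\kappa\,\delta$, set $w\leftarrow w+(x-w)/5$.
4. Otherwise return $(x,y)$.

For minimization, omit $y$ and put $\kappa=1$.

## III. Theoretical results

### A. Assumptions

**Assumption 1 (Cost).** The gradient of $J$ is $L$-Lipschitz, the maximum defining $P$ is attained, and $\|\nabla_yJ\|^2\ge2\nu(P-J)$ everywhere. Moreover,

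$$[P(0)-P^\star]+[P(0)-J(0)]+\|\nabla J(0)\|^2/L\le\Delta .$$

**Assumption 2 (Data).** For all $z,z'$,

$$\mathcal N_0(\nabla Q(0;\cdot))\le1,\quad \mathcal N_1(\nabla Q(z;\cdot))\le1,\quad \mathcal N_2(\nabla Q(z;\cdot)-\nabla Q(z';\cdot))\le\|z-z'\|.$$

In the *minimization problem at level $\eta$* there is no variable $y$, and the goal is $\|\nabla J(x)\|\le\eta$. In the *minimax problem at level $\eta$* we put $\varepsilon=\sqrt\kappa\,\eta$ and use either of two criteria:

$$\|\nabla_xJ(x,y)\|\le\varepsilon,\qquad\|\nabla_yJ(x,y)\|\le\varepsilon/\sqrt\kappa;\tag{S}$$

$$\|x-x'\|\le3\varepsilon/L\ \text{ for some }x'\text{ with }\|\nabla P(x')\|\le5\varepsilon.\tag{W}$$

The function $P$ is differentiable [23, Lemma A.5]. Criterion (S) is used in [5], and it makes both partial gradients at most $\varepsilon$, as sought in [1]. Criterion (W) is implied by $\|\nabla P(x)\|\le\varepsilon$.

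Criterion (W) is also implied by (S). Let $x'$ minimize $P+L\|\cdot-x\|^2$ and let $t=\|x'-x\|$. Then

$$P(x)\ge J(x',y)+Lt^2\ge P(x)-\frac{\varepsilon^2}{2L}-\varepsilon t+\frac L2t^2.$$

Hence $Lt\le(1+\sqrt2)\varepsilon$ and $\|\nabla P(x')\|=2Lt\le5\varepsilon$. Our upper bound achieves (S), and our lower bound needs only (W).

For either problem, let $\mathsf C(\eta,d)$ be the infimal cost with which a designated agent outputs a solution with probability at least $9/10$, on every instance whose variables $x,y$ have dimension $d$. We write $\mathsf C^q$ when at most $q$ points may be submitted in total. The number $q$ enters our bounds only through its logarithm.

**Lemma 2 (Inexact gradients suffice).** *Under Assumption 1, suppose every gradient estimate has error at most $\delta$. Then Algorithm 1 stops after at most $L\Delta/\delta^2$ updates, and its output satisfies (S) with $\varepsilon=125\sqrt\kappa\,\delta$.*

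### B. Transforming estimation problems into games

The next lemma assembles $n$ fields into one game. Property (v) says that the game cannot be explored beyond the $\lambda$-th field until the mean of that field has been located.

**Lemma 3 (Base game).** *There are absolute constants $c_0>0$ and $C_1\ge1$ with the following property. Let $n,h\ge1$ be integers. There is $n'\le C_1(n+h)$ such that any fields $V_1,\dots,V_n$ of equal dimension with $\|\bar V_\lambda\|\le1$, and any orthonormal $e_1,\dots,e_{n'}\in\mathbb R^D$, determine a loss $\tilde Q(a,y;\omega)$. Its mean $\tilde J$ and the function $\tilde P=\max_y\tilde J$ satisfy:*

*(i) $\tilde J$ and $\tilde P$ are $C_1$-smooth. Both $\tilde P(0)-\inf\tilde P$ and $\tilde P(0)-\tilde J(0)$ are at most $C_1(n+h)$.*

*(ii) There is $a^\star$ with $\|\nabla\tilde P(a)\|\ge\min\{c_0\sqrt h,\|a-a^\star\|\}$ for all $a$.*

*(iii) $\tilde P-\tilde J\le C_1(h-1)\|\nabla_y\tilde J\|^2$. For $h=1$ there is no variable $y$.*

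*(iv) $\nabla\tilde Q-\nabla\tilde J=\sum_\lambda A_\lambda(a,y)(V_\lambda(\omega)-\bar V_\lambda)$. The matrices $A_\lambda$ are bounded by $C_1$, are $C_1$-Lipschitz, and vanish at the origin. At each point at most one of them is nonzero.*

*(v) Each of $a,y$ has a component in $\mathbb R^D$. For certain indices $i_1<\dots<i_n$, call a point* blind at $\lambda$ *if each such component $\xi$ satisfies $|\langle\xi,e_i\rangle|\le\theta\|\xi\|$ for all $i\ge i_\lambda$, where $\theta=c_0/(20n')$. For each $\lambda$ there are a truncated loss $\tilde Q^\lambda$, a set $O_\lambda$ and a map $\mathrm{key}_\lambda$ such that:*

- *(a) Given $(e_i)_{i<i_\lambda}$ and $V_1,\dots,V_{\lambda-1}$, the map $\mathrm{key}_\lambda$ is determined, $\tilde Q^\lambda(\cdot;\omega)$ depends only on $\omega$ and $V_\lambda(\omega)$, and $O_\lambda$ depends only on $\bar V_\lambda$.*
- *(b) At points blind at $\lambda$ and outside $O_\lambda$, the losses $\tilde Q$ and $\tilde Q^\lambda$ have equal values and gradients.*
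- *(c) A point of $O_\lambda$ has $\|\mathrm{key}_\lambda-\bar V_\lambda\|\le1/200$ and is not blind at any $\lambda'<\lambda$. A point with $\|a-a^\star\|\le\sqrt h/10$ is not blind at any $\lambda$.*

For $\gamma,\ell>0$, define the rescaled loss

$$\hat Q(a,y;\omega)=\frac{\gamma^2}{\ell}\,\tilde Q\Big(\frac{\ell a}{\gamma},\frac{\ell y}{\gamma};\omega\Big).\tag{5}$$

For $h=1$ this is our minimization instance. For the minimax instance we hand both $a$ and $y$ to the maximizer, so that the new variable $x$ never meets the data.

**Lemma 4 (Lifting).** *Let $\kappa\ge12$ and $\ell\le L/(6C_1)$. Set*

$$h=1+\Big\lfloor\frac{\ell}{10C_1\nu}\Big\rfloor,\qquad\mu=\max\{4\nu,2C_1\ell\},\qquad s=\sqrt{L/(2\mu)}.$$

*Let $\tilde Q$ satisfy (i)–(iii), and define*

$$Q(x,(a,y);\omega)=\hat Q(a,y;\omega)-\frac\mu2\|a-sx\|^2.\tag{6}$$

*If $C(n+h)\gamma^2/\ell\le\Delta$, then (6) satisfies Assumption 1. If $x$ satisfies (W) with $\varepsilon\le c\sqrt\kappa\,\gamma$, then $\|\ell sx/\gamma-a^\star\|\le\sqrt h/10$.*

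### C. Main results

**Theorem 1 (Complexity in every model).** *Fix any model and gauges. Suppose $T=L\Delta/\eta^2\ge\kappa$ and $q\ge1$, and let $\Lambda=C\log(2Tq)$ for a sufficiently large absolute constant $C$. For both the minimization problem and the minimax problem,*

$$\mathsf C(\eta,d)\le\Lambda^2\big[\mathsf F(\eta/\Lambda,\,2d)+T\,b(2d)\big],\tag{7}$$

$$\mathsf F(\eta,d)\le11\,\mathsf C^q\big(\eta/\sqrt\Lambda,\ \Lambda(d+T^2)\big).\tag{8}$$

*Proof.* See Appendices A and D. ∎

The quantity $\mathsf F$ involves neither $\kappa$ nor the type of problem. This gives the equivalence.

**Theorem 2 (Equivalence).** *In the setting of Theorem 1, let $\mathsf C_A$ and $\mathsf C_B$ be the complexities of the minimization and minimax problems, in either order. Then*

$$\mathsf C_A(\eta,d)\le\Lambda^2\Big[11\,\mathsf C_B^q\big(\eta/\Lambda^2,\ \Lambda^6(d+T^2)\big)+T\,b(2d)\Big].$$

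*Proof.* Apply (7) to $A$. Then apply (8) to $B$ at level $\eta/\Lambda$ and dimension $2d$. There $T$ becomes $\Lambda^2T$, and the logarithmic factor becomes $C\log(2\Lambda^2Tq)\le\Lambda^2/2$. Complexity is monotone in the accuracy. It is monotone in the dimension because unused coordinates can be appended. ∎

We note some consequences and limits.

1) The term $Tb$ vanishes when communication is free or a server takes all decisions. It is absorbed by $\mathsf F$ whenever a broadcast costs no more than a constant number of estimations at a constant scale. It does not affect any row of Table I.

2) Under the assumptions of [1], the online cost per agent is $\tilde\Theta(\kappa^{3/2}L\Delta\sigma/(K\varepsilon^3))$, compared with the order $\kappa^3/(K\varepsilon^3)$ obtained there. The supremum in (3) is attained at the single scale $r\asymp\sigma/\eta$. Unlike DAMA, our algorithm keeps a common iterate and may use several gossip rounds per update.

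3) The offline rate $\kappa^2\sqrt N/(K\varepsilon^2)$ reported in [1] cannot count all accesses when $N\ge K^2$, $K$ is large and $\kappa$ is fixed. Minimization alone requires order $\sqrt{N/K}\,\varepsilon^{-2}$ per agent, in agreement with [11].

4) The fourth row shows that the order $d/\sqrt K$ per agent and iteration, attained for minimization by compressed methods [22], is optimal up to logarithms among all encodings.

5) The lower bound (8) needs dimension at least of order $T^2$, and its conversion of protocols is nonconstructive. It concerns criteria (S) and (W). For the weaker requirement that both partial gradients be at most $\varepsilon$, we obtain (7), but only the lower bound for minimization at level $\varepsilon$.

## IV. Conclusions

Nonconvex–PL minimax optimization at accuracy $\varepsilon$ and nonconvex minimization at accuracy $\varepsilon/\sqrt\kappa$ are both equivalent to mean estimation across length scales. To determine their complexity under a new sampling rule, network or privacy constraint, it suffices to study that static problem. It remains open whether the logarithms and the broadcast term can be removed in general.

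## References

[1] H. Cai, S. A. Alghunaim, A. H. Sayed, "DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization—Part I," arXiv:2512.13920.

[2] W. Xian, F. Huang, Y. Zhang, H. Huang, "A faster decentralized algorithm for nonconvex minimax problems," NeurIPS, 2021.

[3] L. Chen, H. Ye, L. Luo, "An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization," AISTATS, 2024.

[4] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo, "A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems," NeurIPS, 2020.

[5] J. Yang, A. Orvieto, A. Lucchi, N. He, "Faster single-loop algorithms for minimax optimization without strong concavity," AISTATS, 2022.

[6] M. Khan, Y. Xu, "A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-Łojasiewicz property," arXiv:2602.20357.

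[7] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," JMLR, 2020.

[8] R. Arora et al., "Faster rates of convergence to stationary points in differentially private optimization," ICML, 2023.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[10] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[11] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[12] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[13] H. Li, Y. Tian, J. Zhang, A. Jadbabaie, "Complexity lower bounds for nonconvex-strongly-concave min-max optimization," NeurIPS, 2021.

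[14] P. Yue, C. Fang, Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," COLT, 2023.

[15] S. Pan, J. Li, "Lower bounds for nonconvex-PŁ minimax optimization," arXiv:2608.26799.

[16] S. Zhang, Q. Wu, J. Yang, "Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization," arXiv:2609.35206.

[17] J. Song, Z. Xu, "Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization," arXiv:2610.01662.

[18] F. Zhang et al., "Matching full-Hessian oracle complexity for nonconvex–strongly-concave minimax optimization," arXiv:2610.16771.

[19] V. Feldman, C. Guzmán, S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," SODA, 2017.

[20] J. Acharya, C. Canonne, P. Mayekar, H. Tyagi, "Information-constrained optimization: Can adaptive processing of gradients help?" NeurIPS, 2021.

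[21] B. Barak, M. Braverman, X. Chen, A. Rao, "How to compress interactive communication," STOC, 2010.

[22] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," ICML, 2021.

[23] M. Nouiehed et al., "Solving a class of non-convex min-max games using iterative first order methods," NeurIPS, 2019.

[24] J. Duchi, M. Jordan, M. Wainwright, "Minimax optimal procedures for locally private estimation," JASA, 2018.

[25] J. Duchi, R. Rogers, "Lower bounds for locally private estimation via communication complexity," COLT, 2019.

## Appendix

### A. The upper bound

**Proof of Lemma 1.** Suppose a common $\hat u$ satisfies $\|\hat u-\bar u\|\le B'$ with $B'>a$. Initially $\hat u=0$ and $B'=B$. The field $(u-\hat u)/B'$ satisfies (2). A unit estimation, followed by projection onto the unit ball and a broadcast, gives error at most $1/7+1/100<1/6$ with probability at least $2/3$.

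Repeat this $O(\log(2H/\pi))$ times. With probability $1-\pi/H$, more than half of the results have error at most $1/6$. Choose a result that is within $1/3$ of more than half of the results. Its error is at most $1/2$, so $B'$ can be halved. At most $H$ halvings are needed. ∎

**Proof of Lemma 2.** The function $G(x,y;w)=J(x,y)+L\|x-w\|^2$ is $L$-strongly convex and $3L$-smooth in $x$. Let $x^*$ be its minimizer in $x$ and $D(y;w)$ its minimum value. Define

$$P_L(w)=\inf_x\{P(x)+L\|x-w\|^2\},\qquad \Phi=G+2(P_L-D).$$

Since $G\ge D$ and $P_L\ge D$, we have $\Phi\ge P_L\ge P^\star$. Initially $G=J(0)$, $D\ge J(0)-\|\nabla J(0)\|^2/(2L)$ and $P_L\le P(0)$. So initially $\Phi-P^\star\le\Delta$. We show that each update lowers $\Phi$ by at least $\delta^2/L$.

*Rule 1.* Only $G$ changes, by at most $(-3+3/2)\delta^2/L$.

In the remaining cases $\|\nabla_xG\|\le5\delta$. Hence $\|x-x^*\|\le5\delta/L$ and $\|\nabla_yJ(x^*,y)-\hat g_y\|\le6\delta$.

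*Rule 2.* Let $e$ be the step, so that $\|e\|=\delta/L$. For every $x'$,

$$G(x',y+e;w)\ge D(y;w)+\tfrac L2\|x'-x^*\|^2+\langle\nabla_yJ(x^*,y),e\rangle-L\|x'-x^*\|\|e\|-\tfrac L2\|e\|^2.$$

Minimizing over $x'$ shows that $D$ grows by at least $(\|\hat g_y\|-7\delta)\delta/L$. Meanwhile $G$ grows by at most $(\|\hat g_y\|+1.5\delta)\delta/L$. So $\Phi$ falls by at least $4.5\delta^2/L$.

*Rule 3.* Here $\|\nabla_yJ(x^*,y)\|\le26\delta$. Let $w'$ be the new center. The PL condition gives

$$P_L(w')\le G(x^*,y;w')+(26\delta)^2/(2\nu).$$

Since $\nabla_xG(x^*,y;w')=2L(w-w')$, strong convexity gives

$$D(y;w')\ge G(x^*,y;w')-\tfrac2{25}L\|x-w\|^2.$$

The value $G$ falls by $\frac9{25}L\|x-w\|^2$, and the old value of $P_L-D$ was nonnegative. So $\Phi$ changes by at most

$$-\tfrac15L\|x-w\|^2+676\kappa\delta^2/L\le-44\kappa\delta^2/L.$$

At termination, $\|\nabla_yJ\|\le21\delta$ and $\|\nabla_xJ\|\le5\delta+120\sqrt\kappa\,\delta$. ∎

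**Proof of (7).** Put $\delta=\eta/125$ and $T_0=\lfloor L\Delta/\delta^2\rfloor$. Also put $\eta'=\eta/\Lambda$, $T'=\Lambda^2T$ and $a=2\eta'$. Run Algorithm 1 for at most $T_0$ updates, estimating each mean to accuracy $a$ with failure probability $1/(10(T_0+1))$. Each $\hat g_t$ is a sum of at most $\log_2T_0+2$ estimates. So with probability $9/10$ all gradient errors are at most $\delta$, and Lemma 2 applies.

A difference field $u$ at level $j$ in (4) satisfies

$$\|\bar u\|\le2^j\delta,\qquad\mathcal N_1(u)\le2=a/\eta',\qquad\mathcal N_2(u)\le2^j\delta/L.$$

Lemma 1 therefore applies with $\eta'$ and the scale $r_j=2^j\Lambda/250\in[1,T']$. Level $j$ occurs at most $T_0/2^j\le(63/\Lambda)\,T'/r_j$ times, and there are at most $\Lambda/63$ levels. The initial field has mean at most $\sqrt{L\Delta}$ and is handled by the estimator for $\mathsf M_0$.

One unit estimation per field thus costs at most $\mathsf F(\eta',2d)$ in total. Lemma 1 uses $O(\log^2(T\Lambda))$ estimations and broadcasts per field. This proves (7). ∎

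### B. Proof of Lemma 3

Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$, with $|\chi'|\le3$. Put $\beta=1/100$, $\varrho=\beta/200$ and $c_0=\varrho/40$.

**Step 1: a chain.** Take orthonormal $e_1,\dots,e_H$ and fields $U_1=0,U_2,\dots,U_H$ whose means have norm at most one. The variable is $\zeta=(\xi,u)$, where $\xi\in\mathbb R^D$ and $u$ has the dimension of the fields. Write $\xi_i=\langle\xi,e_i\rangle$ and $\delta_0=c_0/\sqrt H$. Define $\psi$ by

$$\psi(0)=0,\qquad\psi'(t)=-\min\{1,\max\{0,2(t-\delta_0)\}\}.$$

Then $\psi=\psi'=0$ on $(-\infty,\delta_0]$. The function $\phi(t)=t^2/2+\psi(t)$ has minimum $\phi(1)=\delta_0-1/4$. It satisfies

$$|\phi'(t)|\ge\mathrm{dist}(t,\{0,1\})-2\delta_0,\qquad \phi'(t)\le\delta_0\ \text{ for }t\le1/2.\tag{9}$$

A *vertex* is a point $p=(\sum_{i\in S}e_i,0)$ with $S\subseteq\{1,\dots,H\}$. The full set gives the terminal vertex $\zeta^\star$. For any other vertex, let $j(p)$ be the first index missing from $S$, and let $o_p=p+(0,\beta\bar U_{j(p)})$. Define the *push*

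$$\pi_p(\zeta)=-2c_0\,\chi(\|\zeta-o_p\|/\varrho)\,\xi_{j(p)},$$

and set

$$f(\zeta;\omega)=\frac{\|\zeta\|^2}2+\chi\Big(\frac{\|\zeta\|}{20\sqrt H}\Big)\sum_i\psi(\xi_i)+\sum_{p\ne\zeta^\star}\Big[\pi_p(\zeta)-\beta\chi(4\|\zeta-p\|)\langle U_{j(p)}(\omega),u\rangle\Big].\tag{10}$$

The data term moves the critical point at $p$ to $o_p$. The push removes that critical point and reveals the next direction. Terms of different vertices have disjoint supports.

Let $f(\zeta)$ be the mean of (10). On $\|\zeta\|\le20\sqrt H$, the sum $\sum_i\psi(\xi_i)$ has absolute value at most $20H$ and a $2$-Lipschitz gradient of norm at most $\sqrt H$. Hence $f$ is $C$-smooth. We bound its gradient in four regions.

- If $\|\zeta\|\ge10\sqrt H$, then $\|\nabla f\|\ge\|\zeta\|-4\sqrt H\ge0.6\|\zeta\|$.
- If $\|\zeta\|<10\sqrt H$ and every vertex is at distance at least $1/8$, then (9) gives $\|\nabla f\|\ge1/8-2c_0-4\beta\ge c_0$.
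- Suppose $\zeta$ is within $1/8$ of $p\ne\zeta^\star$. Without the push, the gradient has norm at least $\|\zeta-o_p\|-2c_0$. Also $\|\nabla\pi_p\|\le8c_0$. So $\|\nabla f\|\ge10c_0$ when $\|\zeta-o_p\|\ge\varrho/2$. Otherwise the derivative along $e_{j(p)}$ is at most $\delta_0-2c_0\le-c_0$.
- Within $1/8$ of $\zeta^\star$ we have $f=f^\star+\frac12\|\zeta-\zeta^\star\|^2$, where $f^\star=-H(1/4-\delta_0)$.

Thus $\zeta^\star$ is the only critical point of the coercive function $f$, and so it is the minimizer. We have $f-f^\star\le\|\zeta\|^2$ in the first region and $f-f^\star\le51H$ elsewhere. Therefore

$$\|\nabla f\|\ge\min\{c_0,\|\zeta-\zeta^\star\|\},\qquad f-f^\star\le CH\|\nabla f\|^2.\tag{11}$$

**Step 2: truncation.** Fix $j\ge2$ and let $p=(e_1+\dots+e_{j-1},0)$. To truncate (10) at $j$, delete three kinds of terms: $\psi(\xi_i)$ for $i\ge j$, the terms of all vertices that contain such an $e_i$, and the push $\pi_p$. The result uses no $e_i$ with $i\ge j$ and no field after $U_j$. It uses $U_j$ only through $U_j(\omega)$. Let $O=\{\|\zeta-o_p\|\le\varrho\}$ and $\mathrm{key}=u/\beta$.

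Suppose $|\xi_i|\le\theta\|\xi\|$ for all $i\ge j$, where $\theta\le c_0/(20H)$. Then either $\|\zeta\|\ge20\sqrt H$, or $|\xi_i|\le\delta_0$ for all these $i$. In both cases, outside $O$, every deleted term vanishes together with its gradient. The vertex terms have mean at most $1/4$ in absolute value, so at such points

$$f(\zeta)\ge-j/4.\tag{12}$$

On $O$ we have $\|\mathrm{key}-\bar U_j\|\le1/200$ and $\xi_{j-1}\ge0.9>\theta\|\xi\|$. Within $1/10$ of $\zeta^\star$ we likewise have $\xi_H>\theta\|\xi\|$.

For $h=1$, take $\tilde Q=f$ with $H=n+1$, $U_{\lambda+1}=V_\lambda$ and $i_\lambda=\lambda+1$. Steps 1 and 2 give (i)–(iii) and (v), and (iv) is read off from (10).

**Step 3: the game for $h\ge2$.** Let $H=4h$ and $M=\lceil n/(h-1)\rceil$. Take $M$ inner chains $f_1,\dots,f_M$ of length $H$. Place $V_1,\dots,V_n$, in order, at positions $2,\dots,h$ of these chains, and put zero fields elsewhere. Take also an outer chain $F(a)$ of length $M$, with no data and no $u$-component.

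Order the directions as follows: inner chain 1, outer direction 1, inner chain 2, outer direction 2, and so on. Let $i_\lambda$ be the index of the direction at the position of $V_\lambda$.

Define

$$G_i(y;\omega)=\frac{f_i(\sqrt H\,y;\omega)-f_i^\star}{H},\qquad g_i(y;\omega)=G_i(y;\omega)-\frac12\|y\|^2.$$

Omitting $\omega$ denotes the mean. By (11), $G_i$ is $C$-smooth, has minimum zero, and satisfies $G_i\le CH\|\nabla G_i\|^2$. The function $g_i$ equals $1/4-\delta_0$ for $\|y\|\ge20$.

For each nonterminal outer vertex $p$, let $\rho_p(a)=\chi(4\|a-p\|)$, and let $\pi_p$ be its push in $F$. Note that $\rho_p=1$ on the support of $\pi_p$. Set

$$R(a,y;\omega)=F(a)-\frac{\|y\|^2}2-\sum_p\Big[\rho_p^2\,g_{j(p)}(y/\rho_p;\omega)+\pi_p(a)\big(1-\chi(8G_{j(p)}(y))\big)\Big],$$

where the first term in brackets is zero when $\rho_p=0$. Finally, let

$$\tilde Q(a,y;\omega)=H\,R(a/\sqrt H,y/\sqrt H;\omega).$$

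We verify the properties in the coordinates of $R$.

*Smoothness.* The function $(\rho,y)\mapsto\rho^2g_i(y/\rho)$ has gradient $O(\rho)$. Its second derivatives, which exist almost everywhere, combine $g_i$, $\nabla g_i$ and $\nabla^2g_i$ with factors $y/\rho$. These factors occur only where $\|y/\rho\|\le20$. So the function is $C$-smooth on $\rho\ge0$, and it remains so after substituting $\rho_p(a)$. The function $\chi(8G_i)$ has bounded first and second derivatives because $\|\nabla G_i\|^2\le CG_i$. Hence the mean of $R$ is $C$-smooth.

*Dual gap.* For fixed $a$, the mean of $F-R$ has one of three forms:

$$\tfrac12\|y\|^2,\qquad\rho_p^2G_i(y/\rho_p),\qquad\varphi(G_i(y)),$$

where $\varphi(t)=t+\pi_p(a)(1-\chi(8t))$. Since $|\pi_p|\le2c_0\varrho$, we have $\varphi(0)=0$ and $1/2\le\varphi'\le2$. Each form therefore has minimum zero and is at most $CH$ times its squared $y$-gradient. This proves (iii) and shows that $\tilde P(a)=HF(a/\sqrt H)$. Then (ii) follows from (11), and (i) follows from $HM\le8n+4h$.

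*Data terms.* In $G_i$, the coefficient of a field is $O(1/H)$, with first derivative $O(1/\sqrt H)$ and second derivative $O(1)$. It is supported in $\|y\|\le2$. The calculation used for smoothness preserves these orders in $R$. After the final rescaling, both derivatives are $O(1)$. At any point at most one outer vertex and one inner vertex are active, and at the origin the active field is zero. This proves (iv).

*Truncation.* Let $V_\lambda$ be at position $j$ of chain $i$, and let $p$ be the sum of the first $i-1$ outer directions. Make the following changes to $R$:

- delete the outer $\psi$-terms from index $i$ on, and all terms of outer vertices containing those directions;
- truncate inner chain $i$ at $j$;
- delete both occurrences of $\pi_p$, whose sum is $\pi_p(a)\chi(8G_i(y))$.

At a point blind at $\lambda$, inequality (12) and $j\le H/4$ give $G_i(y)\ge1/8$. So the last deleted term vanishes together with its gradient. The other deletions are covered by Step 2.

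Define $O_\lambda$ and $\mathrm{key}_\lambda$ by applying Step 2 to $\zeta=\sqrt H\,y/\rho_p(a)$ when $\rho_p(a)>0$. Other points lie outside $O_\lambda$ and have key zero. Blindness is invariant under rescaling, so (v) follows. ∎

### C. Proof of Lemma 4

Let $\hat J$ and $\hat P$ correspond to (5). Both are $(\mu/2)$-smooth, and $\mu\le L/3$. So the mean of (6) has smoothness constant at most $\mu/2+\mu(1+s^2)\le L$.

Write this mean as $J=B-\Gamma$, where

$$B(a)=\hat P(a)-\tfrac\mu2\|a-sx\|^2,\qquad\Gamma=\hat P-\hat J.$$

The function $B$ is $(\mu/2)$-strongly concave. The function $\Gamma$ is nonnegative and $\mu$-smooth, so $\|\nabla\Gamma\|^2\le2\mu\Gamma$. By (iii) and the choice of $h$, we have $\Gamma\le\|\nabla_yJ\|^2/(10\nu)$. Therefore

$$P-J\le\Gamma+\frac{\|\nabla B\|^2}\mu\le5\Gamma+\frac2\mu\|\nabla_aJ\|^2\le\frac{\|\nabla_{(a,y)}J\|^2}{2\nu}.$$

This is the PL condition.

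Let $E_0=\hat P(0)-\inf\hat P$. Then $\|\nabla\hat P(0)\|^2\le\mu E_0$, so $P(0)\le\hat P(0)+E_0$. Also $P^\star\ge\inf\hat P$, $J(0)=\hat J(0)$ and $\|\nabla J(0)\|^2\le2\mu E_0+4\mu\Gamma(0)$. By (i), the initial quantity in Assumption 1 is at most $C(n+h)\gamma^2/\ell$.

Now take $x'$ as in (W), and let $a'$ maximize $B$ at $x'$. Then

$$\nabla P(x')=s\mu(a'-sx')=s\nabla\hat P(a').$$

Put $E=\varepsilon/s$. Since $\mu\le20C_1^2h\nu$, we have $E/\gamma\le7cC_1\sqrt h$. For small $c$, property (ii) gives $\|\ell a'/\gamma-a^\star\|\le5E/\gamma$. Moreover,

$$\|a'-sx\|\le5E/\mu+3s\varepsilon/L=6.5E/\mu.$$

As $\ell\le\mu/2$, we conclude that $\|\ell sx/\gamma-a^\star\|\le9E/\gamma\le\sqrt h/10$. ∎

### D. The lower bound

Fix a protocol of cost $\mathsf C$ for the problem on the right of (8). By aborting when necessary, we may assume that it respects its cost and point limits on every input. We prove $\mathsf M_0\le\mathsf C$ and $\mathsf M(r)\le10\,\mathsf C\,r/T$, which together give (8).

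For minimization we use (5) with $h=1$. The conclusions of Lemma 4 then hold with $s=\kappa=1$, directly from (i) and (ii). The same instance serves for minimax problems with $\kappa<12$, because for a cost independent of $y$, criterion (W) gives $\|\nabla J(x)\|\le8\varepsilon$. In all other cases we use (6). Instances are padded with unused coordinates as needed.

**Step 1: the initial cost.** Given a field $v$ for $\mathsf M_0$, take

$$\tilde Q(a;\omega)=\tfrac12\|a\|^2-\langle v(\omega),a\rangle,\qquad\gamma=c\eta,\qquad\ell=\nu/C_1.$$

Properties (i)–(iii) hold with $n=h=1$ and $a^\star=\bar v$. Both assumptions hold, using $T\ge\kappa$. The output determines $\bar v$ within $1/10$, so $\mathsf M_0\le\mathsf C$.

**Step 2: reduction to a prior.** Fix $r\in[1,T]$. The fields satisfying (2) form a bounded set. Round each value $v(\omega)$ to a sufficiently fine grid and divide by two. This is a preprocessing of the record. It produces finitely many fields, all satisfying (2), and the rounding moves the mean by at most $1/100$. So it suffices to estimate their means within $1/20$.

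Protocols can be mixed using the shared seed. By the minimax theorem for a finite set of inputs, it is enough to succeed with probability $0.7$ under each prior $\mathcal D$ on these fields.

**Step 3: a random instance.** Let $m_0=\lceil5000\ln(200q)\rceil$, $m=100m_0$ and $n=\lceil T/r\rceil$. For each $\lambda\le n$, form

$$V_\lambda=(v_\lambda^1,\dots,v_\lambda^m)/\sqrt m$$

from independent draws of $\mathcal D$. The properties of gauges give

$$\|\bar V_\lambda\|\le1,\qquad\mathcal N_1(V_\lambda)\le\sqrt m/\eta,\qquad\mathcal N_2(V_\lambda)\le\sqrt m\,r/L.$$

Apply Lemma 3 with a uniformly random orthonormal family, and take

$$\gamma=\frac{c\eta}{\sqrt m},\qquad\ell=\frac L{6C_1\sqrt m\,r}.$$

By (iv), the three gauges in Assumption 2 are at most $0$, $C_1\gamma\sqrt m/\eta$ and $2C_1\ell\sqrt m\,(r/L)\|z-z'\|$. So Assumption 2 holds. Also,

$$(n+h)\gamma^2/\ell\le(n+1)\gamma^2/\ell+\gamma^2/\nu\le Cc^2\Delta,$$

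so Assumption 1 holds for small $c$.

We have $n'\le CT$. Take $D=\lceil Cn'^2\log(2n'q)\rceil$. Each variable then has dimension at most $2D+md\le\Lambda(d+T^2)$. For a large constant in $\Lambda$, the level $\eta/\sqrt\Lambda$ is a small enough multiple of $\gamma$ for Lemma 4. So a successful output, in the coordinates of Lemma 3, is within $\sqrt h/10$ of $a^\star$. From now on all points are expressed in those coordinates.

**Step 4: the fields are handled in order.** Let $\mathcal R$ be the run on this instance. Let $\mathcal R^\lambda$ be the run with $\tilde Q^\lambda$ in place of $\tilde Q$, using the same randomness.

By (v)(a), given the earlier directions, $\mathcal R^\lambda$ is independent of $(e_i)_{i\ge i_\lambda}$. Each of these vectors is uniform on the unit sphere of a subspace of dimension at least $D-n'$. A given component of a submitted point or of the output therefore violates a given blindness inequality with probability at most $2\exp(-(D-n')\theta^2/2)$. By a union bound, with probability $0.99$ the following holds for every $\lambda$: all points of $\mathcal R^\lambda$, including its output, are blind at $\lambda$.

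Let $t_\lambda$ be the first operation of $\mathcal R^\lambda$ that submits a point of $O_\lambda$. On the event just described, (v)(b) shows that $\mathcal R$ and $\mathcal R^\lambda$ agree up to the submission of points in operation $t_\lambda$.

Suppose also that $\mathcal R$ succeeds. Then every $t_\lambda$ is finite, since otherwise the output would be blind, contrary to (v)(c). Moreover $t_{\lambda-1}<t_\lambda$. Otherwise $\mathcal R^{\lambda-1}$ would submit a point of $O_\lambda$, and such a point is not blind at $\lambda-1$.

Put $t_0=1$. The windows of operations $t_{\lambda-1},\dots,t_\lambda-1$ are disjoint, so their costs sum to at most $\mathsf C$. Choose $\lambda$ uniformly at random. With probability at least $0.9-0.01-0.1=0.79$, the events above hold and window $\lambda$ costs at most $10\mathsf C/n$.

**Step 5: simulating one window.** Suppose the agents face a real field $v\sim\mathcal D$. From the shared seed they draw $\lambda$, a uniform position $I\le m$, all directions, and all fields except $v_\lambda^I$. They set $v_\lambda^I=v$. The instance has the law described in Step 3, and it is independent of $I$.

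Each agent simulates the whole network in $\mathcal R^{\lambda-1}$ up to the beginning of operation $t_{\lambda-1}$. For $\lambda=1$ there is nothing to simulate, and if $t_{\lambda-1}$ is infinite the agents give up. This simulation does not use $v$ and is free.

From the simulated state, the agents execute real operations with the loss $\tilde Q^\lambda$. They stop before the cost would exceed $10\mathsf C/n$. By (v)(a), each record is obtained by preprocessing $(\omega,v(\omega))$. The index $t_{\lambda-1}$ is determined before the randomness of that operation is drawn, so this hybrid run can be coupled to the runs of Step 4.

Each agent lists the keys of its submitted points, including those prepared for the operation at which the run stopped. There are at most $q$ keys in total. With probability at least $0.79$, one of them is within $1/200$ of $\bar V_\lambda$.

**Step 6: selecting a key.** Write a key as $(u^1,\dots,u^m)/\sqrt m$. Call position $i$ *bad* for this key if $\|u^i-\bar v_\lambda^i\|>1/20$. A key within $1/200$ of $\bar V_\lambda$ has at most $1\%$ bad positions.

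Draw $m_0$ test positions independently and uniformly from the shared seed. Accept a key if at most $2\%$ of the test positions are bad for it. By Hoeffding's inequality, with probability $0.99$ the tested fraction is within $1\%$ of the true fraction for every key. In that case the accurate key is accepted, and every accepted key has at most $3\%$ bad positions.

Order the keys by agent and then by time. The first accepted key is independent of $I$, so position $I$ is bad for it with probability at most $0.03$.

The agents know all means $\bar v_\lambda^i$ with $i\ne I$. They can therefore carry out the test unless $I$ is a test position, which has probability at most $0.01$. Each agent with an accepted key holds block $I$ of its first one. The first such agent is within $1/20$ of $\bar v$ with probability at least $0.79-0.05>0.7$.

Hence $\mathsf M(r)\le10\mathsf C/n\le10\,\mathsf C\,r/T$. ∎

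### E. Derivation of Table I

Throughout, $\varepsilon$ is small relative to the other parameters, and $d\ge T^2$ times a sufficiently large polylogarithmic factor. Logarithms, including $\log q$, are suppressed. In the streaming rows $\Omega$ is sufficiently large. In the rows on rounds and bits, $K$ exceeds an absolute constant.

Unless stated otherwise, $\mathcal N_1=0$ and $\mathcal N_2(v)=\max_\omega\|v(\omega)-\bar v\|/L$. The gauge $\mathcal N_0$ is any fixed positive multiple of the maximal deviation. Write $\rho=\min\{r,\sigma/\eta\}$. In each row, the estimator described also shows that $\mathsf M_0$ is dominated by the supremum in (3).

**Online samples.** One unit of cost gives each agent a fresh sample, and communication is free. Let $\mathbb E_k$ average over the samples of agent $k$, and take

$$\mathcal N_1(v)=\frac1\sigma\max_k\big(\mathbb E_k\|v-\mathbb E_kv\|^p\big)^{1/p},\qquad\mathcal N_2(v)=\frac1L\max_k\big(\mathbb E_k\|v-\bar v\|^p\big)^{1/p}.$$

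For $p=2$ these are the conditions of [1], up to constants. By the von Bahr–Esseen inequality in Hilbert space, averaging gives $\mathsf M(r)=O(1+\rho^{p/(p-1)}/K)$.

Conversely, let a random fraction $\pi\asymp\rho^{-p/(p-1)}$ of each agent's labels carry the value $\pm1/\pi$, with a common unknown sign. Let the other labels carry zero. Finding the sign takes $\Omega(1/\pi)$ samples in total. The supremum in (3) is attained at $r\asymp\sigma/\eta$.

**Offline samples.** One unit of cost lets each agent access one label of its choice, and communication is free. Sampling or a full pass gives $\mathsf M(r)=O(\min\{N,1+r^2/K\})$. This also holds under the mean-square gauge.

For the lower bound, give the $KN$ labels independent values $\pm\sqrt{KN}$. If at most half of them are read, the mean-square error is at least $1/2$. By Lemma 1, $\mathsf M(r)=\tilde\Omega(N)$ at $r=C\sqrt{KN}$. For small $\varepsilon$, an additional variance bound does not affect this argument.

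**Rounds.** Each agent has one label, accesses are free, and each round of neighbor exchanges costs one. Flooding gives $\mathsf M(r),b\le K$.

Give two groups of $\lfloor K/4\rfloor$ agents, at distance $\Omega(K)$ from each other, two independent uniformly random vectors of norm $2$. Give the other agents zero. In fewer than $cK$ rounds no agent hears from both groups. Each agent's estimate is then accurate with probability at most $e^{-cd}$. A union bound gives $\mathsf M(3)=\Omega(K)$.

**Bits.** Each agent has one label, accesses are free, and writing a public bit costs one. Thus $b=O(d+K)$. Random rounding gives an unbiased $O(d)$-bit description of a local vector with variance $O(r^2)$. Averaging over $O(r^2)$ random agents, or finely quantizing all local vectors, gives $\mathsf M(r)=\tilde O(d\min\{r^2,K\})$.

For the lower bound, let agent $k$ hold $\sqrt{K/d}\,X_k$, where the $X_k$ are independent and uniform in $\{\pm1\}^d$. Given the seed and a transcript $\Pi$ of $B$ bits, the $X_k$ remain independent. By Pinsker's inequality, the mean-square error of any common estimate is at least

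$$\frac1{Kd}\sum_{k,i}\mathbb E\,\mathrm{Var}(X_{ki}\mid\Pi)\ge1-\frac2{Kd}\sum_{k,i}I(X_{ki};\Pi)\ge1-\frac{2B}{Kd}.$$

Lemma 1 now gives $\mathsf M(r)=\tilde\Omega(Kd)$ at $r=C\sqrt K$.

**Local privacy.** A server submits points and receives the record of a fresh sample through an $\alpha$-differentially private channel, at unit cost. Here $b=0$ and $\mathcal N_1(v)=\max_\omega\|v(\omega)-\bar v\|/\sigma$.

We use the following published result. For $\alpha\le1$, the optimal mean-square error for estimating the mean of a distribution on a Euclidean ball of radius $\rho$, from $n$ interactively privatized samples, is $\Theta(\rho^2\min\{1,d/(n\alpha^2)\})$. The upper bound is in [24]. The lower bound, for product distributions on a cube, is in [25].

Such a distribution can be realized by drawing the values $v(\omega)$ independently on a large label set. Lemma 1 then gives $\mathsf M(r)=\tilde\Theta(d\rho^2/\alpha^2)$ for $\rho$ above an absolute constant. The supremum in (3) is attained at $r\asymp\sigma/\eta$.

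Substituting these values in (3) and applying Theorem 1 gives the five rows. ∎
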